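# Single Source Localization with Movable Sensors: Exact Semidefinite Formulations and an Asymptotically Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sremac, Wang, Wolkowicz and Pettersson showed that squared-range localization of one source from $n$ fixed sensors in $\mathbb R^r$ is implicitly convex. We extend this result to their models with movable sensors, in which the distances between sensors carry a finite weight $\alpha$. For $r\le2$, we solve the facially reduced model exactly by semidefinite programming, for all data and all $\alpha>0$. In every dimension, and for $\alpha\ge1$, both the facially reduced and the unrestricted model have an exact semidefinite relaxation if the errors in the squared ranges have squared norm below $4\lambda^2/(n+5\alpha^{-2})$. Here $\lambda$ is the least eigenvalue of the scatter matrix of the sensors. If this bound is increased by any fixed factor, and $r$ is part of the input, both models become NP-hard. For noise of any size, outside the hard case of the fixed-sensor problem, the relaxation is exact for all sufficiently large $\alpha$.

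**Keywords:** single source localization, Euclidean distance matrices, rank constraint, semidefinite programming, facial reduction, NP-hardness.

**AMS subject classifications:** 90C22, 90C26, 15A83, 68Q17

## 1 Introduction

We study the recovery of a source in $\mathbb R^r$ from noisy measurements of its distances to $n$ sensors. A typical example is a phone that is to be located from nearby towers. Fitting the squared distances, with the sensors held in place, gives the *squared least squares* (**SLS**) problem.

This problem is well understood. Beck, Stoica and Li [2] solve it as a generalized trust region subproblem. Sremac et al. [17, Theorem 2.4] prove that its semidefinite relaxation is tight, and that the extreme optimal solutions of the relaxation correspond to the minimizers of **SLS**. Larsson et al. [13] obtain all minimizers from an eigenvalue problem.

The best estimates in the experiments of [17], however, come from a model in which the sensors move. They move freely in the *nearest Euclidean distance matrix* (**NEDM**) model, and by a common affine map in its *facially reduced* version, **FNEDM**. A weight $\alpha$ penalizes changes in the distances between sensors, and **SLS** corresponds to $\alpha=\infty$. For finite $\alpha$, the problem **FNEDM** is solved globally in [17] only when its rank constraint can be dropped. The remaining case, called Case III there, is treated by a majorization method that finds a stationary point. Shi and Li [16] also use majorization. The Lagrangian dual of Qi and Yuan [14] can certify optimality after a solution has been computed.

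We refer to [1, 3, 11] for general convex relaxations of rank constraints, and to [4, 7] for low-noise guarantees in other low-rank problems. The recent landscape theorems [8, 18] concern exact distances and an enlarged embedding dimension. Hardness results for embedding general distance data appear in [5, 15].

We carry implicit convexity from $\alpha=\infty$ to finite $\alpha$ in three settings, and we show that some restriction is unavoidable unless P = NP. Let $\lambda$ be the least eigenvalue of the scatter matrix of the sensors, and put
$$\tau_\alpha:=\frac{4\lambda^2}{n+5\alpha^{-2}}. \tag{1.1}$$

1. For $\alpha\ge1$ and any $r$, both models have an exact semidefinite relaxation if their optimal value is below $\tau_\alpha$. It suffices that the squared norm of the errors in the squared ranges is below $\tau_\alpha$. Every stationary point with value below $\tau_\alpha$ is the global minimizer (Theorem 2.4).
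2. Outside the hard case of **SLS**, that relaxation is exact for all large $\alpha$, whatever the noise. For all data, its value tends to that of **SLS** (Theorem 2.6).
3. For $r\le2$, **FNEDM** is implicitly convex for all data and all $\alpha>0$. In Case III, its minimizers correspond to the extreme optimal solutions of a semidefinite program of order at most six (Theorem 3.2). This program can have a gap when $r=3$ (Example 3.3).
4. For fixed rational $\alpha\ge1$ and fixed $\epsilon>0$, with $r$ part of the input, both models are NP-hard at noise level $(1+\epsilon)\tau_\alpha$ (Theorem 4.3).

The relaxation in Items 1 and 2, and its eigenvalue-gap certificate, are adapted from [1, 3, 11, 14]. Our contribution there is to prove in advance that the certificate exists, up to an asymptotically optimal threshold. Item 3 rests on Hilbert's theorem on ternary quartics [12].

### 1.1 Outline

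Section 2 introduces the models and the relaxation and proves Items 1 and 2. Section 3 treats the facially reduced model for arbitrary data. Section 4 contains the hardness proof.

### 1.2 Preliminaries

Matrices carry the trace inner product and the Frobenius norm. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. The vector of ones is $e$, and $\circ$ is the entrywise product. For a subspace $\mathcal V$, we write $\Pi_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. The symmetric matrices with range in $\mathcal V$ form the space $\mathcal S(\mathcal V)$, and the positive semidefinite ones form the cone $\mathcal S_+(\mathcal V)$. For a symmetric bilinear form $\phi$, we abbreviate $\phi(A,A)$ to $\phi(A)$.

## 2 SDP Formulation for Movable Sensors

Let the rows of $P\in\mathbb R^{n\times r}$ be the sensor locations $p^1,\dots,p^n$, and let $d\in\mathbb R^n_+$ contain the measured ranges. Our standing assumption is equivalent to that of [17].

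**Assumption 2.1.** *The matrix $P$ has rank $r$, and $P^Te=0$.*

Thus $\lambda:=\lambda_r(P^TP)>0$. The fixed-sensor problem is
$$(\mathbf{SLS})\qquad p^*:=\min_{x\in\mathbb R^r}\|\rho(x)\|^2,\qquad \rho_i(x):=\|x-p^i\|^2-d_i^2 .$$
With movable sensors $q^i\in\mathbb R^r$ and a weight $\alpha>0$, the objective becomes
$$\alpha^2\sum_{i<j\le n}\big(\|q^i-q^j\|^2-\|p^i-p^j\|^2\big)^2+\sum_{i=1}^n\big(\|x-q^i\|^2-d_i^2\big)^2. \tag{2.1}$$
In **NEDM**, we minimize (2.1) over all $x,q^1,\dots,q^n$. For $\alpha=1$ this is [17, (3.4)]. In **FNEDM**, the $q^i$ must be the images of the $p^i$ under one affine map. This is [17, (3.12)]; see [17, Theorem 3.6].

We write $V_\alpha$ for the optimal value of the model under discussion. If $\bar x$ is the true source and $\varepsilon_i:=d_i^2-\|\bar x-p^i\|^2$, then
$$V_\alpha\le p^*\le\|\varepsilon\|^2. \tag{2.2}$$

### 2.1 Weighted Gram Matrices

Put $q^{n+1}:=x$ and
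$$\mu:=\alpha^{-2},\qquad m_1=\dots=m_n:=1,\qquad m_{n+1}:=\mu,\qquad M:=n+\mu .$$
Let $\mathcal A:=\operatorname{range}(P)+\mathbb Re$, and define
$$\mathcal U:=\Big\{v\in\mathbb R^{n+1}:\sum_i\sqrt{m_i}\,v_i=0\Big\},\qquad \mathcal P:=\{v\in\mathcal U:(v_1,\dots,v_n)\in\mathcal A\}.$$
Note that $\dim\mathcal P=r+1$. We set $\mathcal V:=\mathcal U$ for **NEDM** and $\mathcal V:=\mathcal P$ for **FNEDM**.

Translate a configuration so that $\sum_i m_iq^i=0$, and let $Y$ have rows $\sqrt{m_i}\,q^i$. The configuration is feasible exactly when the columns of $Y$ lie in $\mathcal V$. Its squared distances are the entries of $\mathcal K(YY^T)$, where
$$\mathcal K(A)_{ij}:=\frac{A_{ii}}{m_i}+\frac{A_{jj}}{m_j}-\frac{2A_{ij}}{\sqrt{m_im_j}} .$$
On $\mathcal S(\mathcal U)$, define the bilinear forms
$$\phi(A,C):=\sum_{i<j}m_im_j\mathcal K(A)_{ij}\mathcal K(C)_{ij},\qquad h(A,C):=M\sum_i\frac{A_{ii}C_{ii}}{m_i}+\operatorname{tr}A\,\operatorname{tr}C .$$
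The next two identities are weighted versions of standard ones.

**Lemma 2.2.** *For $A\in\mathcal S(\mathcal U)$ and $v\in\mathcal U$,*
$$\phi(A)=2\|A\|^2+h(A),\qquad v^TAv=-\sum_{i<j}\sqrt{m_im_j}\,v_iv_j\,\mathcal K(A)_{ij}. \tag{2.3}$$

*Proof.* Let $a_{ij}:=A_{ij}/\sqrt{m_im_j}$, so that $\sum_jm_ja_{ij}=0$. Expand
$$\phi(A)=\tfrac12\sum_{i,j}m_im_j(a_{ii}+a_{jj}-2a_{ij})^2.$$
The terms $a_{ii}a_{ij}$ and $a_{jj}a_{ij}$ sum to zero, and the others give the first identity. For the second, sum over all ordered pairs and use $\sum_i\sqrt{m_i}v_i=0$. □

Hence $\phi$ is an inner product. By a dimension count, $\mathcal K$ maps $\mathcal S(\mathcal U)$ bijectively onto the symmetric matrices with zero diagonal. Let $B_0\in\mathcal S(\mathcal U)$ be determined by
$$\mathcal K(B_0)_{ij}=\|p^i-p^j\|^2,\qquad \mathcal K(B_0)_{i,n+1}=d_i^2\qquad(i,j\le n).$$
Both models now read
$$V_\alpha=\min\big\{F(B):=\alpha^2\phi(B-B_0)\ :\ B\in\mathcal S_+(\mathcal V),\ \operatorname{rank}B\le r\big\}. \tag{2.4}$$
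The minimum is attained, since $F$ is coercive and the feasible set is closed. By (2.3),
$$p^TB_0p=\|P^Tz\|^2\ge\lambda\|p\|^2\qquad\text{for } p=(z,0),\ z\in\operatorname{range}(P). \tag{2.5}$$

For feasible $B$, define $\Omega\in\mathcal S(\mathcal V)$ by
$$\langle\Omega,A\rangle=\phi(B-B_0,A)\qquad\text{for all }A\in\mathcal S(\mathcal V).$$
The gradient of $Y\mapsto F(YY^T)$, over matrices with columns in $\mathcal V$, is $4\alpha^2\Omega Y$. We therefore call $B$ *stationary* if $\Omega B=0$. Every minimizer is stationary.

### 2.2 The Semidefinite Relaxation

We apply the matrix perspective construction of [3] to the term $2\|B\|^2$ that (2.3) isolates. With variables $B,\Theta,W\in\mathcal S(\mathcal V)$, this gives
$$(\mathbf{SDR}_\alpha)\qquad
\begin{aligned}
\underline V_\alpha:=\min\ \ &F(B)+2\alpha^2\big(\operatorname{tr}\Theta-\|B\|^2\big)\\
\text{s.t.}\ \ &\begin{bmatrix}\Theta&B\\B&W\end{bmatrix}\succeq0,\quad B\succeq0,\quad W\preceq I,\quad \operatorname{tr}W\le r .
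\end{aligned}$$
The objective is $\alpha^2h(B-B_0)$ plus an affine function, so the problem is convex. For **FNEDM**, the variables have order $r+1$ once a basis of $\mathcal P$ is chosen.

The constraints imply $\Theta\succeq B^2$. A feasible $B$ in (2.4) has the *lift* $(B,B^2,\Pi_{\operatorname{range}B})$, which is feasible with objective value $F(B)$. Hence $\underline V_\alpha\le V_\alpha$. We call $\mathbf{SDR}_\alpha$ *exact* if its only optimal solution is such a lift. In that case $B$ is the unique minimizer of (2.4).

The following certificate is of the type found in [11, 14].

**Lemma 2.3.** *Let $B$ be stationary with $\lambda_r(B)>0$. Suppose that*
$$-\tfrac12w^T\Omega w<\lambda_r(B)\qquad\text{for every unit vector }w\in\mathcal V\cap\operatorname{null}(B).$$
*Then the lift of $B$ is the only optimal solution of $\mathbf{SDR}_\alpha$.*

*Proof.* Let $Z:=B-\Omega/2$, and let $Z_+$ be its positive semidefinite part. Since $\Omega B=0$, the matrix $Z_+$ agrees with $B$ on $\operatorname{range}B$. Its other eigenvalues are smaller than $\lambda_r(B)$.

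Let $(B',\Theta,W)$ be feasible. By (2.3), its objective value equals
$$F(B)+\alpha^2h(B'-B)+2\alpha^2\big(\operatorname{tr}\Theta-2\langle Z,B'\rangle+\|B\|^2\big).$$
The last bracket is the sum of
$$\operatorname{tr}\Theta-2\langle Z_+,B'\rangle+\langle Z_+^2,W\rangle,\qquad 2\langle Z_+-Z,B'\rangle,\qquad \|B\|^2-\langle Z_+^2,W\rangle .$$
The first term is nonnegative by the block constraint, applied to the columns of $[I,\,-Z_+]^T$. The second is nonnegative because $B'\succeq0$. The third is nonnegative because $0\preceq W\preceq I$, $\operatorname{tr}W\le r$, and $\|B\|^2$ is the sum of the $r$ largest eigenvalues of $Z_+^2$. Thus the lift of $B$ is optimal.

At any optimal solution all three terms vanish. The eigenvalue gap then forces $W=\Pi_{\operatorname{range}B}$. Moreover, the block matrix annihilates $[I,\,-Z_+]^T$. This gives $B'=WZ_+=B$ and $\Theta=B'Z_+=B^2$. □

### 2.3 The Noise Threshold

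**Theorem 2.4.** *Let $\alpha\ge1$, and let $\tau_\alpha$ be as in (1.1). For both **NEDM** and **FNEDM**:*

1. *If $B$ is stationary and $F(B)<\tau_\alpha$, then $B$ has rank $r$ and is the unique minimizer of (2.4).*
2. *If $V_\alpha<\tau_\alpha$, then $\mathbf{SDR}_\alpha$ is exact. In particular, it is exact if $p^*<\tau_\alpha$ or $\|\varepsilon\|^2<\tau_\alpha$.*

*Proof.* We show that $F(B)\ge\tau_\alpha$ for every stationary $B$ that violates the hypotheses of Lemma 2.3. Both items then follow from that lemma and (2.2).

Put $\Delta:=B-B_0$. Let $v_1,\dots,v_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $B$. Choose a unit vector $p\in\operatorname{range}(P)\times\{0\}$ orthogonal to $v_1,\dots,v_{r-1}$. Then $p^TBp=\lambda_r(B)(p^Tv_r)^2$.

If $\lambda_r(B)>0$, there is a unit vector $w\in\mathcal V\cap\operatorname{null}(B)$ with $\lambda_r(B)\le-\frac12\phi(\Delta,ww^T)$. We then set $\theta:=1-(p^Tw)^2$, which is at least $(p^Tv_r)^2$. If $\lambda_r(B)=0$, we take any unit $w\in\mathcal V$ and set $\theta:=0$. In both cases,
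$$p^TBp\le-\tfrac\theta2\phi(\Delta,ww^T),\qquad \theta\,(p^Tw)^2=\theta(1-\theta). \tag{2.6}$$

Define $C\in\mathcal S(\mathcal U)$ by $\phi(C,A)=p^TAp$ for all $A\in\mathcal S(\mathcal U)$. From (2.5) and (2.6),
$$\lambda\le p^TBp-p^T\Delta p\le-\phi\big(\Delta,\ C+\tfrac\theta2ww^T\big). \tag{2.7}$$

We bound the $\phi$-norm of the second argument. First,
$$\phi(C)=p^TCp\le\|C\|\le\sqrt{\phi(C)/2},$$
so $\phi(C)\le\frac12$. Next, $w\in\mathcal U$ gives $w_i^2\le(\Pi_{\mathcal U})_{ii}=1-m_i/M$. As $\min_im_i=\mu$, we obtain
$$\phi(ww^T)=3+M\sum_i\frac{w_i^4}{m_i}\le3+M\max_i\frac{w_i^2}{m_i}\le2+\frac M\mu=:4\Phi .$$
Since $\Phi\ge\frac12$ and $0\le\theta\le1$, we have $\theta(1-\theta)\le(1-\theta^2)\Phi$. Therefore
$$\phi\big(C+\tfrac\theta2ww^T\big)\le\tfrac12+\theta(1-\theta)+\theta^2\Phi\le\tfrac12+\Phi=\frac{n+5\mu}{4\mu}.$$
Apply the Cauchy–Schwarz inequality in (2.7), and use $\phi(\Delta)=\mu F(B)$. The result is $\lambda^2\le F(B)(n+5\mu)/4$, that is, $F(B)\ge\tau_\alpha$. □

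Let $\sigma^2:=\lambda/n$ be the variance of the sensors in their narrowest direction. The condition $\|\varepsilon\|^2<\tau_\alpha$ is
$$\Big(\frac1n\sum_i\varepsilon_i^2\Big)^{1/2}<\frac{2\sigma^2}{\sqrt{1+5/(\alpha^2n)}} .$$
This bound does not involve the position of the source or the way the error is spread among the sensors.

Item 1 also strengthens [17, Theorem 3.13]. A rank $r$ limit of the majorization method is shown there to be optimal on its own face. For $\alpha\ge1$, it is globally optimal whenever its value is below $\tau_\alpha$.

**Remark 2.5.** The proof uses the data only through (2.5). It therefore applies to unweighted **NEDM** on $N\ge r+2$ points with noise in every distance. If $\lambda_r(B_0)>0$, the threshold is $4\lambda_r(B_0)^2/(N+4)$.

### 2.4 Large Weights

We first recall the easy and hard cases of **SLS**; see [2, 13]. Let $x^*$ be a minimizer, let $\rho^*:=\rho(x^*)$, and put $b_i:=d_i^2-\|p^i\|^2$. The stationarity condition $\sum_i\rho_i^*(x^*-p^i)=0$ gives
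$$\big(2P^TP+(e^T\rho^*)I\big)x^*=-P^Tb, \tag{2.8}$$
$$\|\rho(x)\|^2-p^*=4\|P(x-x^*)\|^2+2(e^T\rho^*)\|x-x^*\|^2+n\big(\|x\|^2-\|x^*\|^2\big)^2. \tag{2.9}$$

Let $u$ be an eigenvector of $P^TP$ for $\lambda$. We must have $e^T\rho^*\ge-2\lambda$. Otherwise (2.9) would be negative at a small multiple of $u$ if $x^*=0$, and at the reflection of $x^*$ along a suitable direction close to $u$ if $x^*\ne0$.

In the *easy case*, $e^T\rho^*>-2\lambda$, and (2.9) shows that $x^*$ is unique. In the *hard case*, equality holds, and (2.8) gives $(Pu)^Tb=0$. Thus the hard case is confined to a hyperplane of vectors $d\circ d$.

**Theorem 2.6.** *Fix $P$ and $d$. For both **NEDM** and **FNEDM**:*

1. *In the easy case, $\mathbf{SDR}_\alpha$ is exact for all sufficiently large $\alpha$.*
2. *In all cases, $\underline V_\alpha\to p^*$ as $\alpha\to\infty$.*

*Proof.* Assume the easy case, and take minimizing configurations along any sequence $\alpha\to\infty$. Let $E_{ij}$ and $\hat\rho_i$ be the residuals in the first and second sums of (2.1). By (2.2), $E_{ij}\to0$ and $\hat\rho$ is bounded.

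After rigid motions and passage to a subsequence, we have $q^i\to p^i$, and the source converges to some $x$. Since $\|\rho(x)\|^2\le\liminf V_\alpha\le p^*$, we get $x=x^*$ and $V_\alpha\to p^*$. The corresponding matrices $B$ converge to $PP^T$ bordered by zeros, so $\lambda_r(B)\to\lambda$.

For a unit vector $w\in\mathcal V$,
$$w^T\Omega w=\sum_{i<j\le n}E_{ij}(w_i-w_j)^2+\sum_{i\le n}\hat\rho_i\,(w_{n+1}-\sqrt\mu\,w_i)^2=(e^T\rho^*)\,w_{n+1}^2+o(1),$$
uniformly in $w$. As $\max\{0,-e^T\rho^*/2\}<\lambda$, Lemma 2.3 eventually applies along the subsequence. The original sequence was arbitrary. This proves Item 1, and also Item 2 in the easy case.

The objective of $\mathbf{SDR}_\alpha$ is the sum of $\sum_i(\mathcal K(B)_{i,n+1}-d_i^2)^2$ and a nonnegative term that does not depend on $d$. The feasible set does not depend on $d$ either. Hence $\sqrt{\underline V_\alpha}$ is a $1$-Lipschitz function of $d\circ d$, for every $\alpha$. The same is true of $\sqrt{p^*}$. Since the easy case is dense, Item 2 holds for all data. □

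## 3 The Facially Reduced Model with Arbitrary Data

In this section $\mathcal V=\mathcal P$, and $\alpha>0$ and $d$ are arbitrary. Let $R_0$ be the $\phi$-orthogonal projection of $B_0$ onto $\mathcal S(\mathcal P)$. Up to a change of basis, this is the least squares matrix $R_{LS}$ of [17]. We have
$$F(B)=F(R_0)+\alpha^2\phi(B-R_0),\qquad B\in\mathcal S(\mathcal P).$$
We regard these matrices as operators on the $(r+1)$-dimensional space $\mathcal P$. The feasible set of (2.4) is then the boundary of $\mathcal S_+(\mathcal P)$.

If $R_0$ is not positive definite, its $\phi$-projection onto $\mathcal S_+(\mathcal P)$ lies on that boundary and solves **FNEDM**. These are Cases I and II of [17]. We turn to Case III, in which $R_0\succ0$.

### 3.1 Reduction to a Quartic Form

We parametrize singular matrices by a null vector, as is done for other nearness problems in [6, 7]. For $v\in\mathcal P$, define $C_v\in\mathcal S(\mathcal P)$ by $\phi(C_v,A)=v^TAv$ for all $A\in\mathcal S(\mathcal P)$. Put
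$$g(v):=v^TR_0v,\qquad \psi(v):=\phi(C_v),\qquad \eta:=\max\{\psi(v):g(v)=1\}. \tag{3.1}$$
Since $C_v$ is linear in $vv^T$, the function $\psi$ is a quartic form. Its coefficients are found by solving linear systems.

**Lemma 3.1.** *If $R_0\succ0$, then $V_\alpha=F(R_0)+\alpha^2/\eta$. The map $\pm v\mapsto R_0-C_v/\eta$ is a bijection from the antipodal pairs of maximizers in (3.1) onto the minimizers of **FNEDM**.*

*Proof.* Let $B\in\mathcal S(\mathcal P)$ be singular, and scale a null vector $v$ so that $g(v)=1$. Then
$$1=v^T(R_0-B)v=\phi(C_v,R_0-B)\le\sqrt{\psi(v)\,\phi(B-R_0)} .$$
Hence $\phi(B-R_0)\ge1/\eta$. Equality forces $\psi(v)=\eta$ and $B=R_0-C_v/\eta$.

Conversely, let $v$ be a maximizer and let $B:=R_0-C_v/\eta$. Then $\phi(B-R_0)=1/\eta$. By the bound just proved, the half-open segment $[R_0,B)$ contains no singular matrix, so $B\succeq0$. Since $v^TBv=0$, the matrix $B$ is singular. It is therefore feasible and optimal. Finally, $C_v$ determines $vv^T$, which gives injectivity. □

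### 3.2 An Exact Program in the Plane

Let $\ell$ range over the linear functionals on quartic forms on $\mathcal P$. Consider the *moment relaxation*
$$(\mathbf{MSDR})\qquad \bar\eta:=\max\big\{\ell(\psi):\ \ell(g^2)=1,\ \ \ell(q^2)\ge0\text{ for all quadratic forms }q\big\}.$$
The last condition says that the moment matrix $[\ell(q_aq_b)]$, indexed by a basis of the quadratic forms, is positive semidefinite. This matrix has order $(r+1)(r+2)/2$, which is six in the plane.

**Theorem 3.2.** *Let $r\le2$ and $\alpha>0$, and suppose that $R_0\succ0$. Then:*

1. *The value $\bar\eta$ is attained, and the optimal value of **FNEDM** is $F(R_0)+\alpha^2/\bar\eta$.*
2. *The affine map $\ell\mapsto R_0-\ell\big(g(v)C_v\big)/\bar\eta$, with $\ell$ applied entrywise, is a bijection from the extreme points of the optimal set of **MSDR** onto the minimizers of **FNEDM**.*

*Proof.* Let $\ell_v$ denote evaluation at $v$, and let $\mathcal C:=\operatorname{conv}\{\ell_v:g(v)=1\}$. This compact set is contained in the feasible set of **MSDR**.

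Suppose that a feasible $\ell$ lies outside $\mathcal C$. By separation, there are a quartic form $f$ and a number $c$ such that $\ell(f)<c\le f(v)$ whenever $g(v)=1$. Then $f-cg^2$ is a nonnegative quartic form in at most three variables. Hilbert's theorem [12] states that every such form is a sum of squares of quadratic forms. Thus $\ell(f)\ge c$, a contradiction. The feasible set is therefore $\mathcal C$, and $\bar\eta=\eta$. Item 1 follows from Lemma 3.1.

The optimal set is the convex hull of the $\ell_v$ for which $v$ is a maximizer in (3.1). Each of these is extreme, because its moment matrix has rank one and $\ell(g^2)=1$ fixes the scale. The map in Item 2 sends $\ell_v=\ell_{-v}$ to $R_0-C_v/\eta$. Item 2 now follows from Lemma 3.1. □

Together with Cases I and II, this solves planar **FNEDM** by convex optimization for every data set. Purification takes one further semidefinite program: a Gaussian random linear objective has, with probability one, a unique maximizer over the compact optimal set, and that maximizer is extreme.

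The proofs in this section use only that $\phi$ is an inner product. They therefore also cover any positive definite weighting of the residuals.

**Example 3.3.** Theorem 3.2 fails for $r=3$. Let $\alpha=1$, place four sensors at the vertices of a regular tetrahedron with squared edge length $2$, and let $d_i^2=2$. Then $\mathcal P=\mathcal U=e^\perp\subset\mathbb R^5$ and $R_0=\Pi_{\mathcal U}$. By (2.3), $\mathcal K(C_v)_{ij}=-v_iv_j$ for $i\ne j$. Thus
$$g(v)=\sum_iv_i^2,\qquad \psi(v)=\sum_{i<j}v_i^2v_j^2=\tfrac12\Big(g(v)^2-\sum_iv_i^4\Big).$$
Five nonzero numbers of equal modulus cannot sum to zero. Hence $\sum_iv_i^4>\frac15$ when $g(v)=1$, and so $\eta<\frac25$.

We now use Grigoriev's knapsack functional [10]. Reduce each quartic monomial by the rule $v_i^2=1$. For distinct indices, set
$$\ell_0(1)=1,\qquad \ell_0(v_iv_j)=-\tfrac14,\qquad \ell_0(v_iv_jv_kv_l)=\tfrac38 .$$
Since $1-4\cdot\frac14=0$ and $-3\cdot\frac14+2\cdot\frac38=0$, this functional vanishes on the quartic multiples of $\sum_iv_i$. It is therefore well defined on quartic forms on $\mathcal P$.

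The ten products $v_iv_j$ with $i<j$ span the quadratic forms on $\mathcal P$. Their moment matrix is $\frac54I-\frac14ee^T+\frac58A$, where $A$ is the adjacency matrix of the Petersen graph. The eigenvalues $3,1,-2$ of $A$ give the eigenvalues $\frac58,\frac{15}8,0$. So $\ell_0/25$ is feasible, and $\bar\eta\ge\ell_0(\psi)/25=\frac25>\eta$.

## 4 Hardness Above the Threshold

We construct instances in which the true source is at the origin and all squared ranges have the same error. The first lemma writes the objective as a constant plus nonnegative terms. The second encodes a satisfiability problem in the sensor positions. Some sensors will coincide, which Assumption 2.1 permits.

### 4.1 A Decomposition of the Objective

Suppose that
$$P^TP=\lambda I,\qquad \|p^i\|^2=\lambda r/n\quad(1\le i\le n). \tag{4.1}$$
For an integer $k$ with $0<k\le n/8$, define
$$\nu:=1-\frac{2k}n,\qquad \chi:=\frac{n(1-\nu^2)}{n\nu^2+\mu},\qquad \gamma:=\frac{\mu\lambda(1+\chi)}{n(r+1)+\mu(r-\chi)},\qquad \kappa:=\lambda+\gamma .$$
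Then $0<\chi\le\nu^{-2}-1<1$ and $\gamma>0$. We choose the data
$$d_i^2:=\|p^i\|^2+t_0,\qquad nt_0:=2\lambda+\kappa\chi-\gamma r=(2+\chi)\lambda-\gamma(r-\chi). \tag{4.2}$$
Since $0\le\gamma(r-\chi)\le\lambda(1+\chi)$, we have
$$\lambda\le nt_0\le(2+\chi)\lambda. \tag{4.3}$$

For $y\in\{0,1\}^n$ with exactly $k$ ones, put
$$w(y):=\omega\Big(2y-e,\ \frac{n\nu}{\sqrt\mu}\Big),\qquad \omega:=\Big(\frac{\mu}{n(n\nu^2+\mu)}\Big)^{1/2}.$$
This is a unit vector in $\mathcal U$, and it lies in $\mathcal P$ exactly when $y\in\mathcal A$. Fix one such vector $\bar w$, not necessarily in $\mathcal P$, and let $\bar B:=\kappa(\Pi_{\mathcal P}-\bar w\bar w^T)$. The diagonal of $\bar B$ does not depend on this choice.

**Lemma 4.1.** *Assume (4.1) and (4.2). There is a number $V_0$, given by a fixed rational function of $n,r,k,\lambda,\mu$, with the following property. If $B=\sum_{j=1}^r\beta_jv_jv_j^T$, with $\beta_j\ge0$ and orthonormal $v_j\in\mathcal U$, then*
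$$\frac{F(B)-V_0}{\alpha^2}=2\sum_j(\beta_j-\kappa)^2+4\lambda\sum_j\beta_j\|v_j-\Pi_{\mathcal P}v_j\|^2+h(B-\bar B). \tag{4.4}$$

*Proof.* Let $\Pi_0$ be the projector onto $\operatorname{range}(P)\times\{0\}$, and let
$$s:=\Big(-\sqrt{\tfrac{\mu}{nM}}\,e,\ \sqrt{\tfrac nM}\Big).$$
Then $\Pi_{\mathcal P}=\Pi_0+ss^T$. The entries of $\mathcal K(ss^T)$ are $0$ between sensors and $M/(n\mu)$ between a sensor and the source. Hence
$$B_0=\lambda\Pi_0+t\,ss^T,\qquad t:=t_0n\mu/M .$$

Put $\bar\Delta:=\bar B-B_0$. Using $s_{n+1}^2-\bar w_{n+1}^2=\mu\chi/M$, we find $\operatorname{tr}\bar\Delta=\gamma r-t$ and
$$\bar\Delta_{ii}=\frac{\gamma r}n-\frac{\kappa\mu\chi}{nM}-\frac{t_0\mu^2}{M^2}\quad(i\le n),\qquad \bar\Delta_{n+1,n+1}=\frac{\kappa\mu\chi}M-\frac{t_0n^2\mu}{M^2}.$$
We have $h(\bar\Delta,A)=\sum_ia_iA_{ii}$, where $a_i:=M\bar\Delta_{ii}/m_i+\operatorname{tr}\bar\Delta$. The definition of $\gamma$ is equivalent to $\gamma\big(n(r+1)+\mu r\big)=\mu(\lambda+\kappa\chi)$. Together with (4.2), this yields
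$$a_1=\dots=a_n=\gamma r\Big(2+\frac\mu n\Big)-\frac\mu n(\kappa\chi+nt_0)=-2\gamma,$$
$$a_{n+1}-a_1=\frac Mn(\kappa\chi-\gamma r)-(n-\mu)t_0=\frac{2M}n(t-\lambda).$$

The last column of $\Pi_{\mathcal U}$ is $\sqrt{n/M}\,s$. It follows that, for $A\in\mathcal S(\mathcal U)$,
$$h(\bar\Delta,A)=-2\big\langle\gamma\Pi_{\mathcal U}+(\lambda-t)ss^T,A\big\rangle=-2\langle Z-B_0,A\rangle,\qquad Z:=\lambda\Pi_{\mathcal P}+\gamma\Pi_{\mathcal U}.$$
Expanding $h$ about $\bar\Delta$ in (2.3) now gives
$$\phi(B-B_0)=c_0+2\|B\|^2-4\langle Z,B\rangle+h(B-\bar B),$$
where $c_0:=2(r\lambda^2+t^2)+h(\bar\Delta)-2h(\bar\Delta,\bar B)$. Finally, $v_j^TZv_j=\kappa-\lambda\|v_j-\Pi_{\mathcal P}v_j\|^2$. Thus (4.4) holds with $V_0:=\alpha^2(c_0-2r\kappa^2)$. □

### 4.2 The Reduction

An instance of *monotone one-in-three satisfiability* consists of $K\ge1$ clauses, each a set of three Boolean variables. It is satisfiable if some assignment makes exactly one variable true in each clause. Deciding this is NP-complete [9, problem LO4].

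**Lemma 4.2.** *Let $L\ge4$ be a fixed power of $4$. From such an instance one can construct in polynomial time a rational matrix $P$ satisfying Assumption 2.1 and (4.1), with $\lambda\ge4$ and $k:=n/(2L)$ an integer, such that:*

1. *The space $\mathcal A$ contains a $0/1$ vector with exactly $k$ ones if, and only if, the instance is satisfiable.*
2. *The matrix $49n\,\Pi_{\mathcal A}$ is integral.*

*Proof.* Index coordinates by the variables and by two new symbols $a,b$. Add unused coordinates until their total number $N$ is a perfect square. For each clause $\{i,j,l\}$, define
$$c:=2(e_i+e_j+e_l)+e_a+e_b,\qquad O:=I-cc^T/7,$$
where the $e_i$ are standard unit vectors. Since $\|c\|^2=14$, the matrix $O$ is orthogonal.

Let $z\in\{\pm1\}^N$. If $Oz$ is also a sign vector, then $z-Oz=(c^Tz/7)c$ has entries in $\{0,\pm2\}$. As $c$ has both $1$ and $2$ among its entries, this forces $c^Tz=0$. Conversely, $c^Tz=0$ gives $Oz=z$. Moreover, $c^Tz=0$ holds exactly when $z_a=z_b$ and precisely one of $z_i,z_j,z_l$ equals $z_a$. So the instance is satisfiable exactly when there is a $z$ for which $z,O_1z,\dots,O_Kz$ are all sign vectors.

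Form $P_0$ by stacking $I,-I,O_1,-O_1,\dots,O_K,-O_K$, and put $\lambda:=2(K+1)$. Then $P_0$ has $n_0:=\lambda N$ rows of unit length, $P_0^TP_0=\lambda I$, and $P_0^Te=0$.

Suppose that $\zeta e+P_0u$ is a $0/1$ vector. Opposite rows show that $\zeta\in\{0,\frac12,1\}$. If $\zeta\in\{0,1\}$, then $u=0$. If $\zeta=\frac12$, then $z=2u$ and all the $O_jz$ are sign vectors, and the vector has $n_0/2$ ones. Conversely, every such $z$ gives a $0/1$ vector in this way.

Let $H$ be the Sylvester–Hadamard matrix of order $L$ with its constant column removed. With $e\in\mathbb R^{n_0}$, set
$$P:=\big[\,I_L\otimes P_0,\ \ (LN)^{-1/2}H\otimes e\,\big].$$
This matrix is rational and has $n=L\lambda N$ rows of equal length. It satisfies $P^TP=\lambda I$ and $P^Te=0$.

The space $\mathcal A$ is the direct sum of $L$ copies of $\operatorname{range}(P_0)+\mathbb Re$. Each block of a $0/1$ vector in $\mathcal A$ therefore has $0$, $n_0/2$ or $n_0$ ones. The middle value is possible exactly when the instance is satisfiable. Since $k=n_0/2$, Item 1 follows. Item 2 follows from $\Pi_{\mathcal A}=PP^T/\lambda+ee^T/n$ and the integrality of $7P_0$. □

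**Theorem 4.3.** *Fix a rational $\alpha\ge1$ and $\epsilon>0$. There is a constant $c>0$ such that the following problem is NP-hard, both for **NEDM** and for **FNEDM**. Given rational $P$, $d\circ d$ and $V_0$, with $r$ part of the input and*
$$\sum_{i=1}^n\big(d_i^2-\|p^i\|^2\big)^2\le(1+\epsilon)\tau_\alpha, \tag{4.5}$$
*distinguish $V_\alpha=V_0$ from $V_\alpha\ge V_0+c\,n^{-10}$.*

*Proof.* Take $P$ and $k$ from Lemma 4.2, the data (4.2), and $V_0$ from Lemma 4.1. Then $\nu=1-1/L$ and $n\ge L$. By (4.3), the left side of (4.5) is
$$nt_0^2\le(1+\chi/2)^2(1+5\mu/n)\,\tau_\alpha .$$
Since $\chi\le\nu^{-2}-1$, the bound (4.5) holds if the constant $L$ is large enough.

By (4.4), $V_\alpha\ge V_0$ in both models. Suppose that the instance is satisfiable. Choose a $0/1$ vector $y\in\mathcal A$ with $k$ ones, and let $B:=\kappa\big(\Pi_{\mathcal P}-w(y)w(y)^T\big)$. This matrix is feasible for both models and has the same diagonal as $\bar B$. All terms on the right of (4.4) vanish, so $V_\alpha=V_0$.

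Conversely, suppose that a feasible $B$ satisfies $F(B)\le V_0+\alpha^2\delta$, where $0<\delta<1$. Write $B$ as in Lemma 4.1, and let $U:=[v_1,\dots,v_r]$. Since $\kappa\ge\lambda\ge4$, equation (4.4) gives $\beta_j\ge3$ and
$$\|B-\kappa UU^T\|\le\sqrt\delta,\qquad \|U-\Pi_{\mathcal P}U\|\le\sqrt\delta,\qquad |B_{ii}-\bar B_{ii}|\le\sqrt\delta\quad\text{for all } i.$$

In particular, $\Pi_{\mathcal P}U$ has full column rank. Its polar factor $U'$ has orthonormal columns in $\mathcal P$, and it is a nearest matrix with orthonormal columns to $\Pi_{\mathcal P}U$. Hence $\|U-U'\|\le2\sqrt\delta$ and $\|UU^T-U'U'^T\|\le4\sqrt\delta$.

Write $U'U'^T=\Pi_{\mathcal P}-ww^T$, with $w\in\mathcal P$ a unit vector and $w_{n+1}\ge0$. Comparing diagonals gives $\kappa|w_i^2-\bar w_i^2|\le(2+4\kappa)\sqrt\delta$. Therefore
$$\big||w_i|-|\bar w_i|\big|\le3\delta^{1/4}\qquad(1\le i\le n+1).$$

Let $\xi\in\{\pm1\}^n$ consist of the signs of $w_1,\dots,w_n$, with either sign at a zero entry. We have $1/\omega\le\sqrt2\,\alpha n$, $(w_1,\dots,w_n)\in\mathcal A$, and $\sum_{i\le n}w_i=-\sqrt\mu\,w_{n+1}$. Consequently, for a constant $c_1$ depending only on $\alpha$,
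$$\|\xi-\Pi_{\mathcal A}\xi\|\le c_1n^{3/2}\delta^{1/4},\qquad |e^T\xi+n\nu|\le c_1n^2\delta^{1/4}.$$
By Lemma 4.2, the first left side is either zero or at least $1/(49n)$. The second is an integer, since $n\nu=n-2k$.

Take $\delta=c\,\alpha^{-2}n^{-10}$ with $c>0$ sufficiently small. Then both left sides vanish. So $(\xi+e)/2$ is a $0/1$ vector in $\mathcal A$ with $k$ ones, and the instance is satisfiable. An unsatisfiable instance therefore has $V_\alpha\ge V_0+c\,n^{-10}$. □

## 5 Conclusion

The implicit convexity of **SLS** persists for movable sensors in three settings. It holds for **FNEDM** with $r\le2$, for all data and weights. It holds for both models in every dimension below the level $\tau_\alpha$, when $\alpha\ge1$. It also holds for both models at all large weights, outside the hard case of **SLS**. When the dimension is part of the input, no polynomial-time method can solve either model at a level exceeding $\tau_\alpha$ by a fixed factor, unless P = NP.

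Our hardness proof needs unbounded dimension, and Example 3.3 excludes only one formulation. We do not know whether **FNEDM** in $\mathbb R^3$, or **NEDM** in the plane, has an efficiently constructible exact semidefinite formulation for all data.
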